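# Short Proofs for Approximate Cross-validation: Assessment and Selection by Comparing Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate cross-validation (ACV) avoids the $n$ refits of leave-one-out cross-validation (CV) by taking one Newton step per fold. Wilson, Kasy, and Mackey (2020) proved that ACV is within $O(1/n^2)$ of CV, uniformly in the penalty level, and that the two criteria select estimators within $O(1/n)$ of each other. We derive both guarantees from one identity comparing the solutions of two linear systems. This gives (i) a one-paragraph proof of the assessment theorem that removes one hypothesis and one error term and leaves a sharp bound; (ii) a short proof of the strong selection theorem; and (iii) the same improved assessment bound for non-smooth penalties.

## 1 Introduction

A cheap substitute for cross-validation should report nearly the same risk as CV (*model assessment*) and lead to nearly the same fitted model (*model selection*). Wilson, Kasy, and Mackey (2020), henceforth WKM, established both properties for the Newton approximation of Beirami et al. (2017) and Rad and Maleki (2020). Their proofs compare the minimizers of nearby objectives and then expand the held-out losses around those minimizers.

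We work with linear equations instead. The exact and approximate leave-one-out steps solve linear systems with the same right-hand side, and both end in the same small ball. These two facts account for the whole assessment theorem.

This paper makes three contributions.

- We prove the *assessment* theorem (WKM, Thm. 2) with no optimizer comparison lemma, no Taylor comparison lemma, and no second-order expansion of the loss. Its fourth-moment hypothesis and its third error term disappear, and the remaining bound is sharp.
- We prove the strong *selection* theorem (WKM, Thm. 7) from the same identity, with constants no larger than the original ones.
- We prove the *proximal* assessment theorem (WKM, Thm. 10), again without a fourth moment.

No result of WKM is used in the proofs. We do not revisit their jackknife, higher-order, or $O(1/\sqrt n)$ selection results.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\operatorname{Lip}$ for a Lipschitz constant, and $\mathbb E_n$ for the average over $i\in\{1,\dots,n\}$. A function $\varphi$ is $c$-strongly convex if $\varphi-\frac c2\|\cdot\|^2$ is convex.

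## 2 Cross-validation for Penalized Estimators

Let $\ell_i=\ell(z_i,\cdot):\mathbb R^d\to\mathbb R$ be the loss on the $i$-th of $n\ge2$ datapoints, and let $\pi$ be a regularizer. For $0\le\lambda<\infty$, the full-data and leave-one-out objectives are
$$m_\lambda=\mathbb E_n\ell_i+\lambda\pi\qquad\text{and}\qquad m_{-i,\lambda}=m_\lambda-\ell_i/n,$$
with minimizers $\hat\beta(\lambda)$ and $\hat\beta_{-i}(\lambda)$. Thus $m_0$ is the training loss. The CV error is
$$\mathbf{CV}(\lambda)=\mathbb E_n\,\ell_i(\hat\beta_{-i}(\lambda)).$$

The penalty level ranges over a set $\Lambda\subseteq[0,\infty]$. At $\lambda=\infty$, every estimator in this paper, exact or approximate, equals $\arg\min\pi$. The losses are twice differentiable throughout, and so is $\pi$ outside of Sec. 4.

## 3 Newton Approximation of Cross-validation

Let $g_i=\nabla\ell_i(\hat\beta(\lambda))$ and $H_i=\nabla^2m_{-i,\lambda}(\hat\beta(\lambda))$. Since $\nabla m_{-i,\lambda}(\hat\beta(\lambda))=-g_i/n$, the Newton step $u_i$ and the ACV error are given by
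$$nH_iu_i=g_i\qquad\text{and}\qquad\mathbf{ACV}(\lambda)=\mathbb E_n\,\ell_i(\hat\beta(\lambda)+u_i).$$
At $\lambda=\infty$ we have $u_i=0$.

### 3.1 Step Comparison

Assessment compares $u_i$ with the exact leave-one-out step. Selection compares it with the Newton step at another penalty level. The following form of the classical resolvent identity serves both purposes.

**Lemma 1 (Step comparison).** *If $H$ is symmetric, $nHu=g$, and $nH'u'=g'$, then*
$$nH(u'-u)=g'-g+n(H-H')u',\tag{1}$$
$$\langle g',u'\rangle-\langle g,u\rangle=\langle g'-g,\,u+u'\rangle+n\langle u,(H-H')u'\rangle.\tag{2}$$

*Proof.* Substitution gives (1). For (2), take the inner product of (1) with $u$ and add $\langle g'-g,u'\rangle$ to both sides. ∎

### 3.2 Model Assessment

We begin with the main theorem.

**Theorem 2 (Assessment error of ACV).** *Suppose Assumps. 1–3 below hold, with $(s,r)\in\{(0,3),(1,3)\}$. Then, for every $\lambda\in\Lambda$,*
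$$|\mathbf{ACV}(\lambda)-\mathbf{CV}(\lambda)|\le\mathcal E:=\frac{\kappa_2B_{0,3}}{n^2c_m^2}+\frac{\kappa_2B_{1,3}}{n^3c_m^3},$$
*where*
$$\kappa_p:=\sup_{\lambda\ge0}\frac{C_{\ell,p+1}+\lambda C_{\pi,p+1}}{p!\,c_\lambda}.$$

The proof is in App. A. Assumps. 1 and 3 are imposed for every $i$ and every finite $\lambda\in\Lambda$.

**Assumption 1 (Curvature).** There are $c_m,c_\ell,c_\pi>0$ and $\lambda_\pi<\infty$ such that $m_{-i,\lambda}$ is $c_m$-strongly convex and $H_i\succeq c_\lambda I$, where $c_\lambda:=c_\ell+\lambda c_\pi\mathbb I[\lambda\ge\lambda_\pi]$.

**Assumption 2 (Moments).** Each $\nabla\ell_i$ has Lipschitz constant $L_i$, and, for the given pairs $(s,r)$,
$$B_{s,r}:=\sup_{\lambda\in\Lambda}\mathbb E_n\,L_i^s\|\nabla\ell_i(\hat\beta(\lambda))\|^r<\infty.$$

**Assumption 3 (Lipschitz Hessian).** There are constants $C_{\ell,3},C_{\pi,3}$ with $\operatorname{Lip}(\nabla^2m_{-i,\lambda})\le C_{\ell,3}+\lambda C_{\pi,3}$.

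The hypotheses of WKM's Thm. 2 imply these, since their "$c_mr^2$ gradient growth" is equivalent to $c_m$-strong convexity. They also assume $B_{1,4}<\infty$, and their bound is $\mathcal E+\kappa_2^2B_{1,4}/(2n^4c_m^4)$. Thm. 2 therefore contains their result.

WKM's proof (their App. B) is the closest earlier argument. Specialized to a Newton step, it has three stages:

1. An optimizer comparison lemma bounds the exact step.
2. A Taylor comparison lemma, built on the first, bounds the Newton error.
3. The held-out loss is expanded to second order at $\hat\beta_{-i}(\lambda)$, and its gradient is then expanded again at $\hat\beta(\lambda)$.

Our proof reads the first two estimates off one linear equation. It replaces both expansions by the mean value inequality on a ball that contains the two estimators. The second-order expansion was the only source of the fourth moment.

The linear equation comes from averaging the Hessian along a segment. This is a standard device, used for leave-one-out estimators by Rad and Maleki (2020) and Giordano et al. (2019). Passing from parameter error to loss error through a Lipschitz constant is also familiar. Koh et al. (2019, Prop. 1) do so for ridge penalties and globally Lipschitz evaluation functions, a class that excludes the squared error loss. Rubinstein and Hopkins (2025) pursue a different goal, replacing global curvature by local conditions.

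### 3.3 Model Selection

Uniformly close criteria can have distant minimizers, so selection needs a further argument. Increasing the penalty raises the training loss at least quadratically in the distance $D$ that the estimator moves. The gap between ACV and the training loss can fall by only $O(D/n+1/n^2)$. Near-minimizers of ACV must therefore have $D=O(1/n)$.

**Theorem 3 (Selection error of ACV).** *Suppose $0\in\Lambda$ and $\gamma:=\|\nabla\pi(\hat\beta(0))\|>0$. Suppose Assumps. 1–4 hold, with $(s,r)\in\{(0,3),(1,1),(1,2),(1,3)\}$. Set*
$$A=\frac{2(B_{1,1}+\kappa_2B_{0,2})}{c_\ell}+\frac{B_{0,2}C_{\pi,2}\kappa_1^2}{\gamma c_m},\qquad A'=\frac{B_{1,2}}{c_m^2},\qquad A''=2n^2\mathcal E.$$
*For all $\lambda'<\lambda$ in $\Lambda$, with $\Delta=\mathbf{ACV}(\lambda)-\mathbf{ACV}(\lambda')$,*
$$\Big(\|\hat\beta(\lambda)-\hat\beta(\lambda')\|-\frac A{nc_m}\Big)^2\le\frac{A^2+2c_mA'}{n^2c_m^2}+\frac{2\Delta}{c_m}.\tag{3}$$
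*If $\lambda_{\mathbf{ACV}}$ and $\lambda_{\mathbf{CV}}$ minimize the respective criteria over $\Lambda$, then*
$$\Big(\|\hat\beta(\lambda_{\mathbf{ACV}})-\hat\beta(\lambda_{\mathbf{CV}})\|-\frac A{nc_m}\Big)^2\le\frac{A^2+2c_mA'+2c_mA''}{n^2c_m^2}.\tag{4}$$

The proof is in App. B. The constants $A$ and $A'$ are those of WKM's Thm. 7, and $A''$ is theirs with the $B_{1,4}$ term deleted. One more assumption is needed.

**Assumption 4 (Bounded Hessian).** There are constants $C_{\ell,2},C_{\pi,2}$ such that, for every finite $\lambda\in\Lambda$,
$$\nabla^2m_\lambda\preceq(C_{\ell,2}+\lambda C_{\pi,2})I\ \text{ on }\mathbb R^d\qquad\text{and}\qquad\|\nabla^2\pi(\hat\beta(\lambda))\|\le C_{\pi,2}.$$
If $\infty\in\Lambda$, the first condition is read there after division by $\lambda$, as $\nabla^2\pi\preceq C_{\pi,2}I$.

These are the two bounds that WKM's proof uses; the second appears in their estimate of $\Delta T_{33}$. Their printed assumption has $C_{\ell,2}$ in both positions and leaves $C_{\pi,2}$ unconstrained. App. C.2 shows that a condition linking $C_{\pi,2}$ to $\pi$ is necessary.

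The outline preceding Thm. 3 is due to WKM, as is the idea of controlling $\lambda-\lambda'$ through the unpenalized fit. Their implementation (their App. F) takes five lemmas and five separately estimated error terms, with differences and products of inverse Hessians. Here identity (2) replaces four of those error terms, and the scalar inequality (8) replaces the matrix products.

The expansion of CV as training loss plus $\mathbb E_n\langle g_i,u_i\rangle$ goes back to Stone (1977). Dæhlen et al. (2026) give a related asymptotic bound on the $\lambda$-derivative of the gap between CV and training loss.

### 3.4 Sharpness

The short proof of Thm. 2 loses nothing in the worst case, as we verify in App. C.1.

**Proposition 4 (Sharpness of the assessment bound).** *For each even $n$, there are one-dimensional problems satisfying Assumps. 1–3 with $\Lambda=\{0\}$ for which $(\mathbf{ACV}(0)-\mathbf{CV}(0))/\mathcal E$ is arbitrarily close to $1$.*

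## 4 Proximal Approximation

For a convex, possibly non-smooth $\pi$, WKM replace the Newton step with a proximal Newton step. Writing $f_i=m_{-i,0}$ and $\hat\beta=\hat\beta(\lambda)$, this step is
$$u_i^{\rm prox}=\arg\min_u\ \langle\nabla f_i(\hat\beta),u\rangle+\tfrac12\langle u,\nabla^2f_i(\hat\beta)u\rangle+\lambda\pi(\hat\beta+u),$$
and $\mathbf{ProxACV}(\lambda)=\mathbb E_n\,\ell_i(\hat\beta+u_i^{\rm prox})$.

**Theorem 5 (Assessment error of ProxACV).** *Suppose that $0\in\Lambda$ and $\pi$ is convex. For every $i$ and finite $\lambda\in\Lambda$, suppose that $m_{-i,\lambda}$ is $c_m$-strongly convex and $\operatorname{Lip}(\nabla^2f_i)\le C_{\ell,3}$. If Assump. 2 holds with $(s,r)\in\{(0,3),(1,3)\}$, then, for every $\lambda\in\Lambda$,*
$$|\mathbf{ProxACV}(\lambda)-\mathbf{CV}(\lambda)|\le\frac{C_{\ell,3}}{2n^2}\Big(\frac{B_{0,3}}{c_m^3}+\frac{B_{1,3}}{nc_m^4}\Big).$$

This is WKM's Thm. 10 without its $B_{1,4}$ hypothesis and term. The proof, in App. D, is that of Thm. 2 with three equations relaxed to inequalities.

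## A Proof of Thm. 2: Assessment error of ACV

The criteria agree at $\lambda=\infty$. Fix a finite $\lambda\in\Lambda$ and an index $i$, and write $\hat\beta,g,H,u$ for $\hat\beta(\lambda),g_i,H_i,u_i$. Define the exact step and the average Hessian along it by
$$u'=\hat\beta_{-i}(\lambda)-\hat\beta,\qquad H'=\int_0^1\nabla^2m_{-i,\lambda}(\hat\beta+tu')\,dt.$$
Along this step the gradient of $m_{-i,\lambda}$ goes from $-g/n$ to $0$, so
$$nH'u'=g=nHu.$$
Since $H,H'\succeq c_mI$, both steps have length at most $\delta:=\|g\|/(nc_m)$. The Hessian is $2\kappa_2c_\lambda$-Lipschitz, so $\|H-H'\|\le\kappa_2c_\lambda\delta$. Identity (1) with $g'=g$, together with $H\succeq c_\lambda I$, now gives
$$\|u'-u\|=\|H^{-1}(H-H')u'\|\le\kappa_2\delta^2.$$
On the ball of radius $\delta$ about $\hat\beta$ we have $\|\nabla\ell_i\|\le\|g\|+L_i\delta$. Hence
$$|\ell_i(\hat\beta+u)-\ell_i(\hat\beta+u')|\le(\|g\|+L_i\delta)\,\kappa_2\delta^2=\frac{\kappa_2\|g\|^3}{n^2c_m^2}+\frac{\kappa_2L_i\|g\|^3}{n^3c_m^3}.\tag{5}$$
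Averaging over $i$ proves the theorem. ∎

## B Proof of Thm. 3: Selection error of ACV

Fix $\lambda'<\lambda$ in $\Lambda$, and put $\beta=\hat\beta(\lambda)$, $\beta'=\hat\beta(\lambda')$, and $D=\|\beta-\beta'\|$. In this section $g_i,H_i,u_i$ belong to $\lambda$, and $g_i',H_i',u_i'$ belong to $\lambda'$. Expanding the square shows that (3) is equivalent to
$$\tfrac{c_m}2D^2\le\Delta+A'/n^2+AD/n.\tag{6}$$

### B.1 Reducing to a comparison of steps

As $0\in\Lambda$, the training loss $m_0=\frac n{n-1}\mathbb E_nm_{-i,0}$ is convex. Hence $m_a=\mathbb E_nm_{-i,a}+m_0/n$ is $c_m$-strongly convex for every finite $a\in\Lambda$.

We also have $\pi(\beta)\le\pi(\beta')$. For $\lambda=\infty$ this holds by definition. Otherwise it follows by adding $m_\lambda(\beta)\le m_\lambda(\beta')$ and $m_{\lambda'}(\beta')\le m_{\lambda'}(\beta)$. Therefore
$$\tfrac{c_m}2D^2\le m_{\lambda'}(\beta)-m_{\lambda'}(\beta')\le m_0(\beta)-m_0(\beta').$$

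Since $\nabla\ell_i$ is $L_i$-Lipschitz and $\|u_i\|\le\|g_i\|/(nc_m)$,
$$|\mathbf{ACV}(\lambda)-m_0(\beta)-\mathbb E_n\langle g_i,u_i\rangle|\le\tfrac12\mathbb E_nL_i\|u_i\|^2\le A'/(2n^2),$$
and likewise at $\lambda'$. Thus (6) will follow from
$$n\,\mathbb E_n\big[\langle g_i',u_i'\rangle-\langle g_i,u_i\rangle\big]\le AD.\tag{7}$$

### B.2 Bounding the penalty gap

For finite $a,b\in\Lambda$, optimality gives $\nabla m_b(\hat\beta(a))=(b-a)\nabla\pi(\hat\beta(a))$ and $\nabla m_b(\hat\beta(b))=0$. Since $c_mI\preceq\nabla^2m_b\preceq\kappa_1c_bI$,
$$c_m\|\hat\beta(a)-\hat\beta(b)\|\le|b-a|\,\|\nabla\pi(\hat\beta(a))\|\le\kappa_1c_b\|\hat\beta(a)-\hat\beta(b)\|.\tag{8}$$

If $\lambda'>0$, combine the upper bound for $(a,b)=(0,\lambda')$ with the lower bound for $(a,b)=(\lambda',0)$ and cancel $\lambda'$. This gives
$$c_m\gamma\le\kappa_1c_{\lambda'}\|\nabla\pi(\beta')\|.\tag{9}$$
If $\lambda'=0$, then (9) holds because $c_m\le\kappa_1c_0$.

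When $\lambda<\infty$, (9) and the upper bound in (8) for $(a,b)=(\lambda',\lambda)$ yield
$$\lambda-\lambda'\le\frac{\kappa_1^2c_\lambda c_{\lambda'}}{c_m\gamma}\,D.\tag{10}$$

### B.3 Proof of (7)

Suppose first that $\lambda<\infty$. Then $H_i=\nabla^2m_{-i,\lambda'}(\beta)+(\lambda-\lambda')\nabla^2\pi(\beta)$. By Assumps. 3 and 4, the bound (10), and $c_\lambda\ge c_\ell$,
$$\|H_i-H_i'\|\le2\kappa_2c_{\lambda'}D+(\lambda-\lambda')C_{\pi,2}\le c_\lambda c_{\lambda'}RD,\qquad R:=\frac{2\kappa_2}{c_\ell}+\frac{C_{\pi,2}\kappa_1^2}{c_m\gamma}.$$
Insert this in (2), along with $\|g_i'-g_i\|\le L_iD$, $n\|u_i\|\le\|g_i\|/c_\lambda$, and $n\|u_i'\|\le\|g_i'\|/c_{\lambda'}$. We obtain
$$n\big[\langle g_i',u_i'\rangle-\langle g_i,u_i\rangle\big]\le\Big(\frac{L_i(\|g_i\|+\|g_i'\|)}{c_\ell}+R\,\|g_i\|\|g_i'\|\Big)D.$$
By Cauchy–Schwarz, the average of the right side is at most $(2B_{1,1}/c_\ell+RB_{0,2})D=AD$.

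Now suppose that $\lambda=\infty$, so that $u_i=0$, $\beta$ minimizes $\pi$, and $\nabla^2\pi\preceq C_{\pi,2}I$. Apply the resulting quadratic upper bound on $\pi$, first along $-\nabla\pi(\beta')$ from $\beta'$ and then from $\beta$ to $\beta'$. This gives
$$\|\nabla\pi(\beta')\|^2\le2C_{\pi,2}\big(\pi(\beta')-\pi(\beta)\big)\le C_{\pi,2}^2D^2.$$
Also $\kappa_1\ge1$, because $c_0I\preceq\nabla^2m_0(\hat\beta(0))\preceq\kappa_1c_0I$. So (9) implies
$$n\,\mathbb E_n\langle g_i',u_i'\rangle\le\frac{B_{0,2}}{c_{\lambda'}}\le\frac{B_{0,2}\kappa_1C_{\pi,2}}{c_m\gamma}\,D\le AD.$$
This proves (7) in both cases, and hence (3).

### B.4 Proof of (4)

Two applications of Thm. 2 give
$$0\le\mathbf{ACV}(\lambda_{\mathbf{CV}})-\mathbf{ACV}(\lambda_{\mathbf{ACV}})\le\mathbf{CV}(\lambda_{\mathbf{CV}})-\mathbf{CV}(\lambda_{\mathbf{ACV}})+2\mathcal E\le A''/n^2.$$
If the two minimizers differ, then $\Delta\le A''/n^2$ whichever is larger, and (3) gives (4). If they coincide, (4) is immediate. ∎

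## C Two examples

### C.1 Proof of Prop. 4: Sharpness of the assessment bound

Fix $\varepsilon>0$, and define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(\beta)=1+\varepsilon\min(|\beta|,1)$. Choose signs $z_i=\pm1$ that sum to zero, and set $\ell_i(\beta)=(n-1)z_i\beta+\psi(\beta)$. Then $\hat\beta(0)=0$, $g_i=(n-1)z_i$, and
$$m_{-i,0}(\beta)=\tfrac{n-1}n\big(\psi(\beta)-z_i\beta\big).$$
The assumptions hold with $c_m=c_\ell=\frac{n-1}n$, $C_{\ell,3}=\varepsilon c_m$, $C_{\pi,3}=0$, and $L_i=1+\varepsilon$. Thus $\kappa_2=\varepsilon/2$ and $\mathcal E=\varepsilon(n+\varepsilon)/2$.

The Newton step is $z_i$. The exact step is $z_i\xi$, where $\xi\in(0,1)$ solves $\psi'(\xi)=\xi+\varepsilon\xi^2/2=1$. Hence
$$\mathbf{ACV}(0)-\mathbf{CV}(0)=\int_\xi^1\big(n-1+\psi'(t)\big)\,dt\ge n(1-\xi)=n\varepsilon\xi^2/2.$$
The ratio to $\mathcal E$ is at least $n\xi^2/(n+\varepsilon)$, which tends to $1$ as $\varepsilon\downarrow0$. ∎

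### C.2 The role of $C_{\pi,2}$ in Assump. 4

Let $n=4$, $\Lambda=\{0,1\}$, $\pi(\beta)=\beta^2/2$, and $\ell_i(\beta)=(\beta-z_i)^2/2$, with two datapoints at each of $\varepsilon\pm1$ for $\varepsilon>0$. Assumps. 1–3 hold with $c_m=c_\ell=3/4$ and $\kappa_2=0$, and $\gamma=\varepsilon$. A bound on $\nabla^2m_\lambda$ alone would permit $C_{\ell,2}=2$ and $C_{\pi,2}=0$.

With that choice, $A$ stays bounded and $D\to0$ as $\varepsilon\downarrow0$. The right side of (6) then tends to
$$\tfrac12\Big(\tfrac{64}{49}-\tfrac{16}9\Big)+\tfrac19=-\tfrac{55}{441}<0.$$
So (3) can fail if $C_{\pi,2}$ is not required to bound the curvature of $\pi$.

## D Proof of Thm. 5: Assessment error of ProxACV

The criteria again agree at $\lambda=\infty$, so fix a finite $\lambda\in\Lambda$ and an index $i$. Put $g=g_i$, $u=u_i^{\rm prox}$, $u'=\hat\beta_{-i}(\lambda)-\hat\beta$, and
$$H=\nabla^2f_i(\hat\beta),\qquad H'=\int_0^1\nabla^2f_i(\hat\beta+tu')\,dt.$$
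Because $0\in\Lambda$, we have $H,H'\succeq c_mI$. By first-order optimality, the vectors
$$-\nabla f_i(\hat\beta)-g/n,\qquad-\nabla f_i(\hat\beta)-Hu,\qquad-\nabla f_i(\hat\beta)-H'u'$$
are subgradients of $\lambda\pi$ at $\hat\beta$, $\hat\beta+u$, and $\hat\beta+u'$, respectively. Monotonicity of the subdifferential, applied to each pair of points, gives
$$\langle u,Hu\rangle\le\langle u,g\rangle/n,\qquad\langle u',H'u'\rangle\le\langle u',g\rangle/n,$$
$$\langle u'-u,H(u'-u)\rangle\le\langle u'-u,(H-H')u'\rangle.$$

The first two inequalities give $\|u\|,\|u'\|\le\delta:=\|g\|/(nc_m)$, and hence $\|H-H'\|\le C_{\ell,3}\delta/2$. The third then gives $\|u'-u\|\le C_{\ell,3}\delta^2/(2c_m)$. Therefore (5) holds with $C_{\ell,3}/(2c_m)$ in place of $\kappa_2$, and averaging over $i$ completes the proof. ∎
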